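# Stability of Neural Closed-loop Maps under Arbitrary Online Updates with Replay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an internal model architecture, a neural controller with finite $\ell_2$-gain preserves the stability of a known, stable nonlinear plant as long as its weights are fixed. We determine when the weights can be changed online with no restriction at all. We consider updates with *replay*: each new controller recomputes its state from the past disturbances, and so applies exactly the input that the new policy prescribes. Controllers are networks on a fixed graph, with stable linear blocks of order at most $n$ on the edges and static nonlinearities on the nodes, all of gain at most one. We prove that every sequence of updates in this class preserves $\ell_2$-stability if and only if the graph is acyclic. For an acyclic graph of depth $d$, the worst-case gain has exact order $n^{d+1/2}$. This requires no stability margin on the poles, and no dwell time lowers the order. If there is a cycle, one ReLU neuron suffices to lose $\ell_2$-stability along any infinite update schedule. The key step is a maximal inequality: arbitrary switching among the outputs of all unit-gain linear systems of order $n$ has worst-case gain between $\sqrt{n+1}$ and $\sqrt{8n+1}$. We derive two update schemes that need no trigger, and a robustness margin against model mismatch.

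## I. Introduction

A controller that learns during operation must remain stabilizing whatever its optimizer returns. Objectives change, costs are nonconvex, and training is stopped early, so little can be assumed about the sequence of policies that reaches the plant.

For a fixed policy, the problem is well understood. Internal Model Control (IMC) and related parametrizations express the stabilizing controllers through a free stable operator driven by reconstructed disturbances [2], [3]. Two neural families provide such operators with a prescribed $\ell_2$-gain. Recurrent Equilibrium Networks (RENs) place the nonlinearities inside the recurrence [4]. Deep state-space models, such as the L2RU, alternate linear recurrences with static nonlinearities [5], [6]. Offline, the two give the same stability guarantee.

Saccani, Furieri and Ferrari-Trecate [1] asked when such an operator can be replaced online. They restart each new operator from the plant state, and admit the update only if that state is small compared with a summable budget. This is sufficient for stability, but updates may be postponed indefinitely, and the resulting bound has an offset due to the budget. Other approaches use specially chosen realizations and resets of linear controllers [7], or require slow variation and uniformly fading memory [8]. Disturbance-action controllers apply the current policy to the recorded disturbances, but have finite memory and uniformly decaying coefficients [9]. A gain certificate provides no such decay. In fact, state-space models are deliberately initialized with poles near the unit circle [5].

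In this work, the current policy is applied to the recorded disturbances, and the updates are arbitrary. We ask which architectures tolerate this. For networks of unit-gain components, the contributions are:

1. a necessary and sufficient condition for $\ell_2$-stability under all such updates, namely that no nonlinear node lies on a cycle;
2. the exact order of the worst-case gain, obtained from a maximal inequality that is independent of the poles and of the numbers of inputs and outputs;
3. two update schemes that can run at every time step, and a robustness margin whose order is optimal for linear controllers.

The closest mathematical results are the following. A delay varying in $\{0,\dots,n\}$ has worst-case gain $\sqrt{n+1}$; see, e.g., [10]. We show that the whole class of unit-gain systems of order $n$ is worse by only a constant factor. Boyd and Doyle [11] proved that the peak gain of a fixed scalar system of order $n$ is at most $2n+1$ times its $\ell_2$-gain. We adapt their Gramian estimate, which combined with the maximal theorem [12] would give order $n$ rather than $\sqrt n$. Oberlin's maximal multiplier theorem [13], which rests on the variational Carleson theorem, covers multipliers of bounded $r$-variation for $r<2$. For scalar systems this corresponds to order $n^{1/2+\varepsilon}$. We reach the exponent $1/2$ by combining balanced realizations with the duality method of Kolmogorov, Seliverstov and Plessner [14].

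## Notation

We write $|\cdot|$ for the Euclidean norm, $\|\mathbf v\|_p$ for the $\ell_p$ norm of a sequence, and $\|\mathbf v\|=\|\mathbf v\|_2$. The truncation to times $0,\dots,T$ is $v_{0:T}$, and $|\mathbf v|$ is the sequence $(|v_t|)_t$. Unless stated otherwise, signals vanish at negative times. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. *Gain* means $\ell_2$-gain from zero initial state, and is denoted by $\gamma(\cdot)$.

A stable finite-dimensional linear time-invariant (LTI) system $\mathbf H$ has impulse response $H_0,H_1,\dots$. The sum of its Hankel singular values is $\nu(\mathbf H)$, and each of these values is at most $\gamma(\mathbf H)$. The set $\mathcal R_n$ contains the stable LTI systems with at most $n$ states and gain at most one, with any numbers of inputs and outputs. Thus $\nu\le n$ on $\mathcal R_n$.

For a nonnegative sequence $\mathbf a$, let
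$$a^*_t=\sup_{r\ge1}\frac1r\sum_{k=1}^r a_{t-k}.$$
The Hardy–Littlewood maximal theorem [12] states that
$$\|\mathbf a^*\|_p\le p'\|\mathbf a\|_p,\qquad 1<p\le\infty,\quad 1/p+1/p'=1. \tag{1}$$

## II. Preliminaries

As in [1], consider the plant
$$x_t=f_{t-1}(x_{t-1},u_{t-1})+w_t,\qquad w_0=x_0, \tag{2}$$
with $x_t,w_t\in\mathbb R^{n_x}$. It is stable or pre-stabilized, in the sense that its input-to-state operator $\mathcal F$ satisfies
$$\|\mathbf x\|\le\gamma(\mathcal F)\big(\|\mathbf u\|+\|\mathbf w\|\big). \tag{3}$$
Except in Sections IV-C and V-B, the model is exact, so $w_t$ can be recovered from (2). For any causal $\mathcal M$ of finite gain, the IMC controller $\mathbf u=\mathcal M(\mathbf w)$ makes the closed loop $\ell_2$-stable, meaning that $\mathbf w\in\ell_2$ implies $\mathbf x,\mathbf u\in\ell_2$ [2]. By rescaling $u$, we take the prescribed bound on $\gamma(\mathcal M)$ to be one.

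An *architecture* is a finite directed graph $\mathcal G$. It has an input node with no incoming edges, an output node with no outgoing edges, and possibly hidden nodes. Every node lies on a directed walk from input to output. Self-loops count as cycles.

A *network* on $\mathcal G$ assigns a block $\mathbf H^{ij}\in\mathcal R_n$ to each edge $i\to j$, and a continuous map $\phi_j$ with $|\phi_j(v)|\le|v|$ to each hidden node. The widths of the hidden nodes are arbitrary. The node signals satisfy
$$\mathbf y^{\rm in}=\mathbf w,\qquad y^j_t=\phi_j\Big(\sum_{i\to j}(\mathbf H^{ij}\mathbf y^i)_t\Big), \tag{4}$$
where $\phi_{\rm out}$ is the identity. Let $\mathcal O(\mathcal G,n)$ be the set of operators $\mathbf w\mapsto\mathbf y^{\rm out}$ for which (4) has a unique causal solution and the overall gain is at most one.

If $\mathcal G$ is acyclic, $\Pi$ denotes its number of input-output paths. Its *depth* $d$ is the largest number of hidden nodes on such a path. Acyclic networks are still recurrent, because their linear blocks are. Linear controllers have $d=0$, deep state-space models are acyclic, and RENs have a cycle.

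Let $0=t_0<t_1<\cdots$ be update times, and let $\mathcal M^{(i)}\in\mathcal O(\mathcal G,n)$ be the operator selected at $t_i$. The *replay* controller is
$$u_t=\big(\mathcal M^{(i)}(\mathbf w)\big)_t,\qquad t_i\le t<t_{i+1}. \tag{5}$$
The new operator thus has the state it would have had if it had been in use from the start. Define
$$\Gamma_\tau=\sup\ \|\mathbf u\|/\|\mathbf w\|,$$
where the supremum is over nonzero $\mathbf w\in\ell_2$, all sequences of operators, and all schedules with dwell time $t_{i+1}-t_i\ge\tau$. Since this supremum covers every realized sequence, it also covers optimizers that use the state, the disturbance or randomization.

**Problem 1.** Characterize the architectures for which the closed loop (2), (5) is $\ell_2$-stable under every sequence of updates, and determine $\Gamma_\tau$. $\square$

If all operators obeyed $|(\mathcal M(\mathbf w))_t|\le c\sum_k\rho^k|w_{t-k}|$ with common $c$ and $\rho<1$, then $\Gamma_1\le c/(1-\rho)$ would be immediate. The class $\mathcal O(\mathcal G,n)$ has no such constants, even for first-order linear controllers.

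## III. Stability-Preserving Controller Updates via Replay

The following theorem solves Problem 1, up to factors that do not depend on $n$ or $\tau$.

**Theorem 1 (Arbitrary updates).** *Let $n\ge1$ and assume (3). The closed loop (2), (5) is $\ell_2$-stable for every sequence of updates in $\mathcal O(\mathcal G,n)$ if and only if $\mathcal G$ is acyclic. More precisely:*

*(i) If $\mathcal G$ is acyclic, then for every integer $\tau\ge1$,*
$$\tfrac1{25}\sqrt n\,(2n+1)^d\ \le\ \Gamma_\tau\ \le\ \Pi\sqrt{8n+1}\,(4n+1)^d, \tag{6}$$
*and $\|\mathbf x\|\le\gamma(\mathcal F)(1+\Gamma_1)\|\mathbf w\|$.*

*(ii) If $\mathcal G$ has a cycle, fix any infinite schedule and let $\mathbf w$ be a unit impulse at time zero. There are operators $\mathcal M^{(i)}$, with $1$-Lipschitz nodes and incremental gain at most one, for which $\mathbf u\notin\ell_2$. Without these two incremental requirements, one can obtain $|u_{t_i}|=1/2$ for all $i\ge1$.*

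The proof is in Appendix B.

Part (i) applies to the L2RU of [5]. After normalization, each of its layers is a convex combination of the identity and a unit-gain branch $\mu\circ\mathbf H$, with weights $1-\theta$ and $\theta$. Such a layer consists of the block $(\sqrt\theta\,\mathbf H,\sqrt{1-\theta}\,I)$ followed by the node $(a,b)\mapsto\theta\mu(a/\sqrt\theta)+\sqrt{1-\theta}\,b$. Both have gain at most one, and the encoder is absorbed into the first block. Hence an L2RU with a fixed prescribed bound can have all its weights, poles included, replaced at every step. RENs certified only by their gain cannot, as Section V-A shows. Part (ii) does not exclude smaller cyclic classes, such as those with a common exponential memory bound.

Other update mechanisms can have gain one. For example, one may restart each operator from zero and feed it only the new disturbances. This, however, does not apply the input of the selected policy. By the triangle inequality, the negative statements extend to every mechanism that nearly does. If its input differs from (5) by an $\ell_2$ signal, it is unstable in case (ii). If its relative $\ell_2$ error is at most $1/2$, its worst-case gain is at least $\Gamma_\tau/2$.

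The exponent $1/2$ in (6) comes from the next result.

**Theorem 2 (Maximal inequality).** *For $t=0,1,\dots$, let $\mathbf H^{[t]}$ be stable finite-dimensional LTI systems with a common input dimension, satisfying $\gamma(\mathbf H^{[t]})\le\bar\gamma$ and $\nu(\mathbf H^{[t]})\le\bar\nu$. Then, for every $\mathbf w\in\ell_2$,*
$$\sum_{t\ge0}\big|(\mathbf H^{[t]}\mathbf w)_t\big|^2\le\bar\gamma(\bar\gamma+8\bar\nu)\|\mathbf w\|^2. \tag{7}$$
*In particular,*
$$\sum_{t\ge0}\ \sup_{\mathbf H\in\mathcal R_n}|(\mathbf H\mathbf w)_t|^2\le(8n+1)\|\mathbf w\|^2, \tag{8}$$
*and $8n+1$ cannot be replaced by a number smaller than $n+1$.*

The proof is in Appendix A.

Theorem 2 bounds the gain of a time-varying convolution by its frozen-time transfer functions, however fast they vary. It also improves the usual estimate for a bank of $N$ controllers running in parallel. Summing their output energies gives the gain bound $\sqrt N$, whereas (8) does not depend on $N$.

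For $d\ge1$, the lower bound in (6) uses widely separated time scales, and nodes that have unit gain but need not be $1$-Lipschitz. On horizons polynomial in $n$ the exponent is smaller, and Lipschitz networks attain it.

**Theorem 3 (Finite horizons and Lipschitz nodes).** *Let $\mathcal G$ be acyclic.*

*(i) For every $T\ge1$ and every sequence of updates,*
$$\|u_{0:T}\|\le\Pi\Big(1+\sqrt{n(1+\ln T)}\Big)^{d+1}\|\mathbf w\|. \tag{9}$$

*(ii) Let $q=1+\lceil(d+1)\log_2n\rceil$ and $m=\lfloor n/(4q)\rfloor$. Suppose that $m\ge1$ and $n_x\ge2q$. For $T=2n^{d+1}$, there are a nonzero $\mathbf w$ and networks with $1$-Lipschitz nodes, updated at every step, such that*
$$\|u_{0:T}\|\ge34^{-(d+1)}\,q^{-d/2}\,m^{(d+1)/2}\,\|\mathbf w\|. \tag{10}$$

The proof is in Appendix C.

For fixed $\mathcal G$ and this horizon, both bounds are $n^{(d+1)/2}$ up to powers of $\log n$. Depth therefore increases the worst-case gain for Lipschitz networks too.

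## IV. Implementation

Fix an acyclic architecture. For nonnegative sequences, define
$$(\mathcal S\mathbf a)_t=a_t+2n\,a_t^*,\qquad \mathbf b=\Pi\,\mathcal S^{d+1}|\mathbf w|. \tag{11}$$
The signal $\mathbf b$ is computed causally from the disturbances and does not depend on any weights. The two corollaries below are proved in Appendix D.

### A. Algorithm 1: Full or Partial Replay

Whenever the optimizer returns a network, choose a starting time $s_i\in\{0,\dots,t_i\}$. Run the network from zero state on the stored disturbances from time $s_i$ onward, and apply its output from time $t_i$. No admissibility test is made, and $\gamma(\mathcal F)$ need not be known.

The choice $s_i=0$ gives (5), at a computational cost that grows with $t_i$. Bounding $t_i-s_i$ bounds this cost, as in the burn-in used to train recurrent policies [15].

**Corollary 1.** *For an acyclic architecture and any starting times, Algorithm 1 satisfies (9) and $|u_t|\le b_t$ for all $t$. Moreover,*
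$$\|\mathbf b\|_p\le\Pi(1+2np')^{d+1}\|\mathbf w\|_p,\qquad1<p\le\infty. \tag{12}$$

If the plant is $\ell_p$-stable for one of these $p$, so is the closed loop. This includes persistent bounded disturbances, although the controllers are certified only in $\ell_2$.

### B. Algorithm 2: Envelope Limiting

The second scheme accepts any controller, including a REN. Given its proposed input, apply the projection of that input onto the ball of radius $b_t$.

By (12), the resulting input has finite $\ell_p$-gain for every $p>1$. By Corollary 1, the projection never alters an input produced by Algorithm 1 on the reference architecture, or a time-varying convex combination of such inputs. The constraint does not depend on past inputs, so earlier decisions cannot use it up.

### C. Model Mismatch

Suppose that (5) is driven by a causal estimate $\hat{\mathbf w}$, computed from a model that may itself be updated online.

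**Corollary 2.** *Let $\mathcal G$ be acyclic, let the true plant be causal and satisfy (3), and suppose that*
$$\|\hat w_{0:T}-w_{0:T}\|\le\delta_x\|x_{0:T}\|+\delta_u\|u_{0:T}\|\quad\text{for all }T.$$
*If $\eta:=\Gamma_1(\delta_u+\delta_x\gamma(\mathcal F))<1$, then every sequence of updates gives an $\ell_2$-stable closed loop, with*
$$\|\mathbf u\|\le\frac{\Gamma_1(1+\delta_x\gamma(\mathcal F))}{1-\eta}\|\mathbf w\|.$$

## V. Numerical Example

Both examples are evaluated in closed form.

### A. A One-Neuron REN

For $c,\lambda\in(0,1)$, consider the peak detector
$$\xi_t=w_t+\operatorname{ReLU}(\lambda\xi_{t-1}-w_t),\qquad u_t=c\sqrt{1-\lambda^2}\,\xi_t. \tag{13}$$
Write $\xi$ for the previous state, $v=\lambda\xi-w$ for the neuron input, $\omega$ for its output, and $\xi^+=w+\omega$. Expansion gives
$$
\begin{aligned}
&c\lambda^2\big(\xi^2-(\xi^+)^2\big)+w^2-u^2-2c\,\omega(v-\omega)\\
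&\qquad=c(\lambda\xi-\omega)^2+c(1-c)(1-\lambda^2)(w+\omega)^2+(1-c)w^2.
\end{aligned}
$$
The right-hand side is positive definite in $(\xi,\omega,w)$. This is the strict dissipation inequality of [4], so (13) is a contracting REN with certified incremental gain at most one.

Let $\mathbf w$ be a unit impulse, so that $\xi_t=\lambda^t$. On $[2^j,2^{j+1})$, use (5) with the value of $\lambda$ given by $\lambda^{2^{j+1}}=1/2$. The input energy on this interval is
$$c^2\big(\lambda^{2^{j+1}}-\lambda^{2^{j+2}}\big)=c^2/4.$$
The total energy is infinite, although the dwell times double and the weights converge monotonically. For first-order linear controllers of unit gain, (8) limits the energy to $9$ under any updates.

### B. Unmodeled Dynamics

Let $N$ be a power of two. The Rudin–Shapiro signs $\epsilon_1,\dots,\epsilon_N\in\{\pm1\}$ satisfy $|\sum_k\epsilon_kz^k|\le\sqrt{2N}$ on the unit circle [16]. Consider
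$$x_t=\tfrac12x_{t-1}+u_{t-1}+(\Delta\mathbf u)_t+w_t,\qquad(\Delta\mathbf u)_t=\frac{\delta}{\sqrt{2N}}\sum_{k=1}^N\epsilon_ku_{t-k}.$$
The model omits the LTI term $\Delta$, whose gain is at most $\delta$, so $\hat{\mathbf w}=\mathbf w+\Delta\mathbf u$. Every fixed unit-gain controller is stabilizing when $\delta<1$.

Now update among signed delays of order at most $n=N-1$, by setting $u_{jN+r}=\epsilon_{N-r}\hat w_{jN}$ for $0\le r<N$. After an initial impulse,
$$\hat w_{(j+1)N}=\delta\sqrt{N/2}\;\hat w_{jN}.$$
The loop diverges if $\delta>\sqrt{2/(n+1)}$. Corollary 2 guarantees stability if $\delta<1/\sqrt{8n+1}$. These thresholds differ by a factor smaller than four. For $n=31$, they are $0.25$ and about $0.063$.

## VI. Conclusions

For networks of gain-bounded components, arbitrary updates with replay preserve $\ell_2$-stability exactly when all recurrences are linear. The worst-case gain then has order $n^{d+1/2}$. Architectures with the same offline certificate can therefore behave very differently online. Two quantitative questions remain open. For Lipschitz nodes, $d\ge1$ and sufficiently many disturbance channels, the infinite-horizon exponent is only located between $(d+1)/2$ and $d+1/2$. For partial replay, we do not know whether the extra factor of order $\sqrt n$ in (12), at $p=2$, can be removed from the gain.

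## References

[1] D. Saccani, L. Furieri, and G. Ferrari-Trecate, "Stability-preserving online adaptation of neural closed-loop maps," arXiv:2603.22469, 2026.

[2] L. Furieri, C. L. Galimberti, and G. Ferrari-Trecate, "Learning to boost the performance of stable nonlinear systems," *IEEE Open J. Control Syst.*, 2024.

[3] L. Furieri, S. Han, A. Martin, J. Yu, and J. Doyle, "Learning, adapting, and certifying control policies in system-level coordinates," arXiv:2612.12216, 2026.

[4] M. Revay, R. Wang, and I. R. Manchester, "Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness," *IEEE Trans. Autom. Control*, 2023.

[5] L. Massai, M. Zakwan, and G. Ferrari-Trecate, "L2RU: A structured state space model with prescribed $\mathcal L_2$-bound," arXiv:2503.23818, 2025.

[6] M. Zakwan, L. Massai, E. C. Balta, and G. Ferrari-Trecate, "Free parametrization of $L_2$-bounded structured state-space controllers for nonlinear control with stability guarantees," arXiv:2606.11049, 2026.

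[7] J. P. Hespanha and A. S. Morse, "Switching between stabilizing controllers," *Automatica*, 2002.

[8] G. Zames and L. Y. Wang, "Local-global double algebras for slow $H^\infty$ adaptation: Part I," *IEEE Trans. Autom. Control*, 1991.

[9] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, and K. Singh, "Online control with adversarial disturbances," *ICML*, 2019.

[10] C.-Y. Kao, "On stability of discrete-time LTI systems with varying time delays," *IEEE Trans. Autom. Control*, 2012.

[11] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Syst. Control Lett.*, 1987.

[12] G. H. Hardy and J. E. Littlewood, "A maximal theorem with function-theoretic applications," *Acta Math.*, 1930.

[13] R. Oberlin, "A Marcinkiewicz maximal-multiplier theorem," *Proc. Amer. Math. Soc.*, 2013.

[14] A. Zygmund, *Trigonometric Series*, vol. II, ch. XIII. Cambridge Univ. Press, 1959.

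[15] S. Kapturowski, G. Ostrovski, J. Quan, R. Munos, and W. Dabney, "Recurrent experience replay in distributed reinforcement learning," *ICLR*, 2019.

[16] W. Rudin, "Some theorems on Fourier coefficients," *Proc. Amer. Math. Soc.*, 1959.

[17] L. Pernebo and L. M. Silverman, "Model reduction via balanced state space representations," *IEEE Trans. Autom. Control*, 1982.

[18] B. Sz.-Nagy and C. Foias, *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

[19] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, 1934.

## Appendix

### A. Proof of Theorem 2

The main step bounds the correlation of two impulse responses by a decreasing sequence that depends on only one of them.

**Lemma 1.** *For every stable finite-dimensional LTI system $\mathbf H$, there are numbers $\kappa_1\ge\kappa_2\ge\dots\ge0$ with $\sum_k\kappa_k\le2\nu(\mathbf H)$ such that*
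$$\Big\|\sum_{j\ge0}H_{k+j}G_j^\top\Big\|\le\gamma(\mathbf G)\,\kappa_k,\qquad k\ge1, \tag{14}$$
*for every stable LTI system $\mathbf G$ with the same input dimension. In particular, $\|H_k\|\le\kappa_k$.*

*Proof.* If $\mathbf H$ is static, take $\kappa_k=0$. Otherwise take a minimal balanced realization. Then $H_k=CA^{k-1}B$ for $k\ge1$, and
$$\Sigma-A\Sigma A^\top=BB^\top,\qquad\Sigma-A^\top\Sigma A=C^\top C,$$
with $\Sigma\succ0$ and $\operatorname{tr}\Sigma=\nu(\mathbf H)$.

We first recall why $\|A\|\le1$ [17]. The two equations show that $A_1=\Sigma^{-1/2}A\Sigma^{1/2}$ and $A_2=\Sigma^{1/2}A\Sigma^{-1/2}$ have norm at most one. The product $A_1^\top A_2$ is similar to $A^\top A$, whose spectral radius is therefore at most one.

Next we prove a matrix form of von Neumann's inequality, by the standard dilation argument [18]:
$$Y=\sum_{j\ge0}A^jXG_j^\top\quad\Longrightarrow\quad\|Y\|_F\le\gamma(\mathbf G)\|X\|_F. \tag{15}$$
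Let $R=(I-A^\top A)^{1/2}$, $X_i=RA^iX$ and $Y_i=RA^iY$. We have $\|X_i\|_F^2=\|A^iX\|_F^2-\|A^{i+1}X\|_F^2$ and $A^i\to0$. Hence $\sum_{i\ge0}\|X_i\|_F^2=\|X\|_F^2$, and likewise for $Y$. Moreover,
$$Y_i^\top=\sum_{j\ge0}G_jX_{i+j}^\top.$$
Each column of $Y_i^\top$ is thus obtained by applying $\mathbf G$, in reversed time, to the corresponding column of $X_i^\top$. Summing the gain inequality over the columns gives (15).

For $k\ge1$, put $a=\lceil(k-1)/2\rceil$, $b=\lfloor(k-1)/2\rfloor$ and
$$\kappa_k=\|CA^a\|_F\,\|A^bB\|_F.$$
This sequence is nonincreasing because $\|A\|\le1$. Each value of $a$, and each value of $b$, occurs at most twice. Also,
$$\sum_{a\ge0}\|CA^a\|_F^2=\sum_{b\ge0}\|A^bB\|_F^2=\operatorname{tr}\Sigma.$$
Cauchy–Schwarz gives $\sum_k\kappa_k\le2\nu(\mathbf H)$. Finally,
$$\sum_{j\ge0}H_{k+j}G_j^\top=CA^a\sum_{j\ge0}A^j(A^bB)G_j^\top,$$
so (14) follows from (15). Taking $\mathbf G=I$ gives $\|H_k\|\le\kappa_k$. $\blacksquare$

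For any nonnegative sequence $\mathbf a$, summation by parts and monotonicity give
$$\sum_{k\ge1}\kappa_ka_{t-k}=\sum_{r\ge1}(\kappa_r-\kappa_{r+1})\sum_{k=1}^ra_{t-k}\le a_t^*\sum_{k\ge1}\kappa_k\le2\nu(\mathbf H)\,a_t^*. \tag{16}$$

We now prove (7) by duality. Let $\mathbf c$ be a finitely supported sequence, with $c_t$ in the output space of $\mathbf H^{[t]}$. Define $\mathbf g^t$ on all of $\mathbb Z$ by $g^t_s=(H^{[t]}_{t-s})^\top c_t$ for $s\le t$, and $g^t_s=0$ for $s>t$. Then
$$\sum_tc_t^\top(\mathbf H^{[t]}\mathbf w)_t=\Big\langle\sum_t\mathbf g^t,\mathbf w\Big\rangle. \tag{17}$$
Transposing a transfer matrix preserves its gain, so $\|\mathbf g^t\|\le\bar\gamma|c_t|$. For $1\le k\le t$, Lemma 1 applied to $\mathbf H^{[t]}$ gives
$$|\langle\mathbf g^t,\mathbf g^{t-k}\rangle|=\Big|c_t^\top\sum_{j\ge0}H^{[t]}_{k+j}\big(H_j^{[t-k]}\big)^\top c_{t-k}\Big|\le\bar\gamma\,\kappa_k^{[t]}|c_t||c_{t-k}|.$$
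The sequence $\kappa^{[t]}$ does not depend on the earlier systems, so (16) applies for each $t$. Using Cauchy–Schwarz and (1) with $p=2$, we obtain
$$\Big\|\sum_t\mathbf g^t\Big\|^2\le\bar\gamma^2\|\mathbf c\|^2+4\bar\gamma\bar\nu\sum_t|c_t|\,|\mathbf c|_t^*\le(\bar\gamma^2+8\bar\gamma\bar\nu)\|\mathbf c\|^2.$$
In (17), choose $c_t=(\mathbf H^{[t]}\mathbf w)_t$ for $t\le T$ and zero afterwards. Letting $T\to\infty$ proves (7).

For (8), take $\bar\gamma=1$ and $\bar\nu=n$, and choose each $\mathbf H^{[t]}$ to attain the supremum at time $t$ within a factor $1-\varepsilon$. For the lower bound, let $\mathbf w$ be a unit impulse. At each time $t\le n$, the delay by $t$ steps belongs to $\mathcal R_n$ and has output of norm one. $\blacksquare$

### B. Proof of Theorem 1

**1) Upper bound.** Every $\mathbf H\in\mathcal R_n$ has $\|H_0\|\le1$. By Lemma 1 and (16),
$$|(\mathbf H\mathbf v)_t|\le(\mathcal S|\mathbf v|)_t. \tag{18}$$
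The operator $\mathcal S$ of (11) is monotone, and $\|\mathcal S\mathbf a\|\le(4n+1)\|\mathbf a\|$ by (1).

Fix $\mathbf w$. Let $e_t=\sup_{\mathbf H\in\mathcal R_n}|(\mathbf H\mathbf w)_t|$, and let $e^j_t$ be the supremum of $|y^j_t|$ over all networks on $\mathcal G$. For $j\ne{\rm in}$, (4) and (18) give the pointwise inequality
$$\mathbf e^j\le\mathbf 1_{\{{\rm in}\to j\}}\,\mathbf e+\sum_{i\to j,\ i\text{ hidden}}\mathcal S\mathbf e^i. \tag{19}$$
Take norms and proceed in topological order. The first edge of each path contributes a factor $\sqrt{8n+1}$ by (8). Each of its at most $d$ further edges contributes $4n+1$. Since $|u_t|\le e_t^{\rm out}$ for every sequence of updates, the upper bound in (6) follows. The state bound follows from (3).

**2) Lower bound.** We use two scalar filters. The first moves a pulse of any length to any of about $n/2$ distinct positions, losing only a constant factor in amplitude.

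**Lemma 2.** *Let $m\ge1$, let $L\ge2$ be even, and let $r$ be an integer with $L\le r\le2mL$. There is a scalar system in $\mathcal R_{2m-1}$ whose impulse response is nonnegative and satisfies*
$$h_k\ge\frac1{17L},\qquad r-L\le k\le r.$$
*For fixed $m$ and $L$, these systems have a common denominator of degree $2m-1$.*

*Proof.* Put $P=mL$, define $\rho>0$ by $\rho^P=2/3$, and consider the damped Fejér kernel
$$h_k=\frac{\rho^k}{3Pm}K\Big(k-r+\frac L2\Big)\quad(k\ge0),\qquad K(s)=\Big|\sum_{j=0}^{m-1}e^{2\pi\mathrm ijs/P}\Big|^2.$$
It is a linear combination of the $2m-1$ sequences $(\rho e^{2\pi\mathrm ij/P})^k$ with $|j|<m$. This gives the order and the common denominator. The sum of $K$ over a period is $Pm$, so the gain is at most
$$\sum_kh_k\le\frac13\sum_{j\ge0}(2/3)^j=1.$$
For $|s|\le L/2$, the formula $K(s)=\sin^2(\pi ms/P)/\sin^2(\pi s/P)$, with $K(0)=m^2$, gives $K(s)\ge(2m/\pi)^2$. Also, $\rho^k\ge4/9$ for $k\le2P$. Hence $h_k\ge16/(27\pi^2L)>1/(17L)$ on the stated interval. $\blacksquare$

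In particular, suppose that the input of this filter is nonnegative, and at least one on $[0,L)$. Summing over the lags $r-L+1,\dots,t$ shows that, for $1\le W\le L$,
$$\text{its output is at least }\frac{1-W/L}{17}\text{ for }r-W<t\le r. \tag{20}$$

The second filter nearly attains the peak gain $2n+1$ of [11] throughout a prescribed window. It uses the classical device of all-pass factors with widely separated poles.

**Lemma 3.** *Let $n\ge0$, $W\ge1$ and $\varepsilon>0$. There are a scalar $\mathbf H\in\mathcal R_n$, an integer $W'\ge W$, and a sequence $\mathbf a$ on $\mathbb Z$ supported in $(-W',0]$, such that $|a_s|\le1$ for all $s$ and*
$$(\mathbf H\mathbf a)_t>2n+1-\varepsilon,\qquad-W<t\le0.$$

*Proof.* We use induction on $n$, keeping the static gain $\sigma=\sum_kH_k$ in $\{\pm1\}$. For $n=0$, take $\mathbf H=1$ and $a_s=1$ on $(-W,0]$.

Suppose the claim holds for $n$. Enlarge $W'$ and reset $a_s=-\sigma$ for all $s\le-W'$. The impulse response is summable, so the finitely many strict inequalities persist if $W'$ is large enough. The bounded signal $\mathbf y=\mathbf H\mathbf a$ now equals $-1$ for $s\le-W'$.

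For $\lambda\in(0,1)$, the filter $\mathbf B_\lambda=(\lambda-z^{-1})/(1-\lambda z^{-1})$ is all-pass, has one state, and has static gain $-1$. For each fixed $t$,
$$(\mathbf B_\lambda\mathbf y)_t=\lambda y_t-(1-\lambda^2)\sum_{k\ge1}\lambda^{k-1}y_{t-k}\longrightarrow y_t+2\qquad(\lambda\uparrow1).$$
Indeed, the weights in the sum total $1+\lambda$, each tends to zero, and all but finitely many of the $y_{t-k}$ equal $-1$. For $\lambda$ near one, $\mathbf B_\lambda\mathbf H$ thus satisfies the inequalities for $n+1$. Its impulse response is summable, so they persist when $\mathbf a$ is set to zero sufficiently far in the past. $\blacksquare$

Choose a path with $d$ hidden nodes and set all other blocks to zero. We use one coordinate of $w$ and one of $u$. Fix $\varepsilon\in(0,1)$ and put $W_d=\tau$. For $l=d,\dots,1$, apply Lemma 3 with $W=W_l$. Call the resulting objects $\mathbf H^l$, $\mathbf a^l$ and $W_{l-1}=W'$.

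Let $m=\lceil n/2\rceil$, and let $L\ge W_0/\varepsilon$ be a multiple of $2\tau$. Perturb the indicator of $[0,L)$ to obtain a nonnegative $\mathbf w$ such that

- $w_t\ge1$ on $[0,L)$;
- the values $w_t$, for $0\le t<(m+1)L$, are distinct;
- $\|\mathbf w\|\le(1+\varepsilon)\sqrt L$.

Update at the multiples of $\tau$. Consider any update interval contained in $[L,(m+1)L)$, and let $r$ be its last instant. We construct its network as follows.

Let $\mathbf H^0$ be the filter of Lemma 2 for this $r$. The first block is $\mathbf w\mapsto((1-\varepsilon)\mathbf H^0\mathbf w,\varepsilon\mathbf w)$. Node $l$ is the gate $(v,s)\mapsto(g_l(s)v,s)$, with $g_l:\mathbb R\to[-1,1]$ continuous. It is followed by the block $\operatorname{diag}(\mathbf H^l,1)$. The last block on the path discards the second coordinate. All components have gain at most one, so the network belongs to $\mathcal O(\mathcal G,n)$.

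We claim that the gates can be chosen so that the first coordinate after block $l$ is at least
$$\alpha_l=\frac{(1-\varepsilon)^2}{17}(2n+1-\varepsilon)^l\quad\text{on }(r-W_l,r].$$
For $l=0$, this follows from (20). Suppose it holds for $l-1$, and let $v_t$ be that coordinate. Prescribe
$$g_l(\varepsilon w_t)=\begin{cases}\alpha_{l-1}a^l_{t-r}/v_t,&r-W_{l-1}<t\le r,\\0,&0\le t\le r-W_{l-1}.\end{cases}$$
The arguments are distinct and the values lie in $[-1,1]$, so a continuous extension into $[-1,1]$ exists. Up to time $r$, the gate outputs $\alpha_{l-1}a^l_{t-r}$. Lemma 3 then gives the claim for $l$.

Therefore $|u_t|\ge\alpha_d$ at all $mL$ instants of $[L,(m+1)L)$, and $\Gamma_\tau\ge\sqrt m\,\alpha_d/(1+\varepsilon)$. Let $\varepsilon\to0$ and use $17\sqrt2<25$ to obtain the lower bound in (6).

**3) Graphs with a cycle.** Let $j$ be a node on a simple cycle. Choose a simple path from the input to $j$, and one from $j$ to the output. Give each hidden node three coordinates, and use diagonal blocks to route

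- the scalar input along the first path, in coordinate 1;
- coordinate 2 around the cycle, with a unit delay on exactly one edge;
- coordinate 3 along the second path to the output.

All other entries of the blocks are zero, and all nodes other than $j$ are the identity. Since the routes use different coordinates, they may overlap. For a continuous $\lambda:\mathbb R\to[0,1]$, set
$$\phi_j(v)=\Big(0,\ \lambda(\xi)\xi,\ \sqrt{1-\lambda(\xi)^2}\,\xi\Big),\qquad\xi=\max\{v_1,v_2\}.$$
Then $|\phi_j(v)|=|\xi|\le|v|$. With $\xi_{-1}=0$, the network has the unique causal solution
$$\xi_t=\max\{w_t,\lambda(\xi_{t-1})\xi_{t-1}\},\qquad y_t^{\rm out}=\sqrt{1-\lambda(\xi_t)^2}\,\xi_t.$$
Summing $\xi_t^2\le w_t^2+\lambda(\xi_{t-1})^2\xi_{t-1}^2$ shows that its gain is at most one. If $\lambda$ is constant, $\phi_j$ is $1$-Lipschitz. The same summation then applies to differences of trajectories, so the incremental gain is at most one.

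Let $\mathbf w$ be the unit impulse. Select update times $1\le s_1<s_2<\cdots$ with $s_{k+1}\ge2s_k$. Throughout $[s_k,s_{k+1})$, use the constant $\lambda$ with $\lambda^{2s_k}=1/2$. Since $\xi_t=\lambda^t$ for this network,
$$\sum_{t=s_k}^{s_{k+1}-1}|u_t|^2=\lambda^{2s_k}-\lambda^{2s_{k+1}}\ge\frac14.$$
Thus $\mathbf u\notin\ell_2$.

For the last assertion, at update $i\ge1$ choose a continuous $\lambda(\cdot)$ equal to $2^{-1/t_i}$ on $[2^{-(t_i-1)/t_i},\infty)$ and to zero at $1/2$. Then $\xi_t=2^{-t/t_i}$ for $t\le t_i$, and $u_{t_i}=1/2$. $\blacksquare$

### C. Proof of Theorem 3

*(i)* For $\mathbf H\in\mathcal R_n$, the sum $\sum_{k\ge1}k\|H_k\|_F^2$ is the squared Hilbert–Schmidt norm of the Hankel operator. It equals the sum of the squared Hankel singular values, so it is at most $n$. By Cauchy–Schwarz,
$$|(\mathbf H\mathbf v)_t|\le|v_t|+\sqrt n\Big(\sum_{k=1}^t\frac{|v_{t-k}|^2}{k}\Big)^{1/2}. \tag{21}$$
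The right-hand side is monotone in $|\mathbf v|$ and independent of $\mathbf H$. Its $\ell_2$ norm on $[0,T]$ is at most $(1+\sqrt{n(1+\ln T)})\|v_{0:T}\|$. Using (21) on every edge in the induction (19) proves (9).

*(ii)* We replace the gates by Lipschitz maps that read the time from a carrier signal. Identify $\mathbb C^q$ with $\mathbb R^{2q}$, and let
$$\zeta_t=q^{-1/2}\big(e^{2\pi\mathrm it/2^j}\big)_{j=1}^q,\qquad|\zeta_t|=1.$$
We call $\mathbf a$ the *amplitude* of the signal $a_t\zeta_t$.

If $t\ne s$ lie in $[0,2^q)$, then $t-s$ is an odd multiple of $2^{j-1}$ for some $j\le q$. The $j$th coordinates of $\zeta_t$ and $\zeta_s$ are opposite, so
$$|a\zeta_t-a'\zeta_s|\ge(a+a')/\sqrt q,\qquad a,a'\ge0. \tag{22}$$
Assign each $t\in[0,2^q)$ to one of $m$ output channels, or to none. For $a\ge0$, map $a\zeta_t$ to $q^{-1/2}a\zeta_t$ in its assigned channel, and to zero in all other channels. By (22), this map is $1$-Lipschitz on the union of the rays, and it fixes the origin. Kirszbraun's theorem [19] states that a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. The extension is an admissible node, which we call a *router*.

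The matrix impulse response $h_k\operatorname{diag}_j(e^{2\pi\mathrm ik/2^j})$ has the same gain as the scalar filter $h$, and acts on amplitudes as $h$ does. Apply this modulation to $m$ filters from Lemma 2 with common $m$ and $L$, one for each channel, and add their outputs with weights $m^{-1/2}$. By Cauchy–Schwarz, the resulting block has gain at most one. The common denominator gives a realization with $2m-1$ complex states for each of the $q$ coordinates. The block therefore has at most $2q(2m-1)\le n$ real states.

Use a path with $d$ hidden nodes. Put $W_l=(2m)^{d-l}$ and $L=2W_0$. Let $w_t=\zeta_t$ on $[0,L)$ and zero afterwards, so $\|\mathbf w\|^2=L$. Note that
$$(m+1)L\le2(2m)^{d+1}\le T\le2^q.$$
For each $r\in[L,(m+1)L)$, we build the network used at time $r$. Its first block is the modulated filter of Lemma 2. By (20), the output amplitude is nonnegative everywhere, and at least $1/34$ on $(r-W_0,r]$.

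Suppose the amplitude entering node $l$ is nonnegative, and at least $\alpha$ on $(r-W_{l-1},r]$. Put $L_l=2W_l$, so that $W_{l-1}=mL_l$. Let the router send the instants $t$ with $(j-1)L_l\le r-t<jL_l$ to channel $j$, for $j=1,\dots,m$, and discard the others. On channel $j$, use Lemma 2 with $(L,r)$ replaced by $(L_l,jL_l)$.

At any output time in $(r-W_l,r]$, at least $L_l/2$ instants of channel $j$ have their lag in $[(j-1)L_l,jL_l]$. That channel's filter therefore outputs an amplitude of at least $\alpha/(34\sqrt q)$. The weighted sum of the channels has amplitude at least $\alpha\sqrt{m/q}/34$ on this window, and is nonnegative at all earlier times.

In the last block, project onto the unit vector $\zeta_r$. This gives
$$|u_r|\ge\frac1{34}\Big(\frac{\sqrt{m/q}}{34}\Big)^d$$
at $mL$ instants $r\le T$, which proves (10). $\blacksquare$

### D. Proofs of the Corollaries

*Corollary 1.* Since $\phi_j(0)=0$, starting a network at time $s_i$ is the same as feeding it $\mathbf w$ with the entries before $s_i$ set to zero. The magnitude of this signal is at most $|\mathbf w|$ pointwise. The operator $\mathcal S$ is monotone and subadditive, and satisfies $\mathcal S\mathbf a\ge\mathbf a$. Applying (18) on every edge thus gives $|u_t|\le b_t$. Applying (21) instead gives (9). Finally, (1) gives $\|\mathcal S\mathbf a\|_p\le(1+2np')\|\mathbf a\|_p$, and hence (12). $\blacksquare$

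*Corollary 2.* Apply the definition of $\Gamma_1$ to the realized operators and to the truncation of $\hat{\mathbf w}$. By causality and (3),
$$\|u_{0:T}\|\le\Gamma_1\|\hat w_{0:T}\|\le\Gamma_1\big(1+\delta_x\gamma(\mathcal F)\big)\|\mathbf w\|+\eta\|u_{0:T}\|.$$
Rearrange and let $T\to\infty$. Then $\mathbf x\in\ell_2$ by (3). $\blacksquare$
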